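\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\EE}{\mathbb E}
\newcommand{\Pa}{\mathcal P}\newcommand{\Ha}{\mathcal H}\newcommand{\Ma}{\mathcal M}
\newcommand{\La}{\mathcal L}\newcommand{\one}{\mathbf 1}
\newcommand{\fg}{\mathfrak g}\newcommand{\fa}{\mathfrak a}\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}\newcommand{\fl}{\mathfrak l}\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}\newcommand{\fs}{\mathfrak s}\newcommand{\fv}{\mathfrak v}
\newcommand{\fx}{\mathfrak x}
\DeclareMathOperator{\ad}{ad}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}

\title[Finite-dimensional Sinkhorn algorithms]{Finite-dimensional Sinkhorn algorithms: classification and rigidity}
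\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn algorithm reduces to a recursion on finitely many numbers in two familiar situations. On finite spaces it is matrix scaling, and for linear Gaussian models it is a matrix Riccati equation. This article determines when else this can happen.

For arbitrary state spaces and costs, we classify the nondegenerate finite-dimensional families of couplings that are stable under Sinkhorn steps. Each is a product of Gaussian location models, models driven by a Riccati equation in a Euclidean Jordan algebra, and models driven by matrix scaling. The Riccati class gives closed-form Schr\"odinger bridges between Wishart laws. For the quadratic cost we prove a rigidity theorem that assumes no stable family. Suppose the marginals are strongly log-concave and log-smooth up to Lipschitz perturbations. If the potentials of a single run span a finite-dimensional space, then the model is Gaussian, apart from an independent factor on which the reference measure already solves the problem.
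\end{abstract}
\maketitle

\section{Introduction}

\subsection{Transport problems}

Let $\eta,\mu$ be probability measures on two standard Borel spaces, and let $\Pa_0(d(x,y))=\eta(dx)K_0(x,dy)$ be a reference law equivalent to $\eta\otimes\mu$. The Schr\"odinger bridge is the coupling of $\eta$ and $\mu$ with the least relative entropy with respect to $\Pa_0$.

A \emph{Sinkhorn step} replaces one marginal of a joint law and keeps the conditional law of the other coordinate. Starting from $\Pa_0$ and imposing $\mu$ and $\eta$ in turn gives the Sinkhorn bridges $\Pa_n$. When $K_0$ has a density $q$, they have densities
\begin{equation}\label{pot}
e^{-U_n(x)}\,q(x,y)\,e^{-V_n(y)}.
\end{equation}
The potentials $(U_n,V_n)$ follow a nonlinear recursion in a function space.

\subsection{Finite-dimensional models}

Akyildiz, Del Moral and M\'iguez \cite{ADM} solve this recursion when $\eta,\mu$ are Gaussian and
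\begin{equation}\label{lg}
q(x,y)=g_\tau(y-\alpha-\beta x),\qquad \beta\ \text{invertible},
\end{equation}
where $g_\tau$ is the centered Gaussian density on $\RR^d$ with covariance $\tau$. The potentials stay quadratic. The rescaled conditional covariances obey the Riccati equation
\begin{equation}\label{ricc}
\upsilon_{n+1}=\big(I+(\varpi+\upsilon_n)^{-1}\big)^{-1}
\end{equation}
for a fixed positive definite matrix $\varpi$. These authors compare this recursion with the Kalman filter, and matrix scaling with the Wonham filter. They take the view that exact finite-dimensional solutions are not available in more general settings.

This view raises two precise questions. Which finite-dimensional families of couplings are stable under Sinkhorn steps? And for the reference \eqref{lg}, can one particular run be finite-dimensional although the marginals are not Gaussian?

\subsection{Motivation and related work}

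In filtering, the first question is Brockett's classification problem \cite{Brockett}. Non-Gaussian finite-dimensional filters exist \cite{Benes}, and in discrete time they are tied to exponential families \cite{Sawitzki}. In entropic transport, closed forms have been developed for Gaussian marginals \cite{ADM,Bunne,Janati}. For log-concave marginals, Riccati equations serve as bounds in convergence estimates \cite{CCGT,DM,DMJ}, but no longer describe the iterates.

The closest earlier results are statistical. Stability of an exponential family under Sinkhorn steps means that both coordinates are \emph{cuts} in the sense of \cite{BK}. For one scalar statistic on each side, the possible laws were found by Bar-Lev, Bshouty, Enis, Letac, Lu and Richards \cite{BL}. There are six types, and Theorem~\ref{main} recovers them. Related scalar classifications and examples appear in \cite{DGJ,DKS}. The model of \cite{ADM} needs the vector statistic $(x,xx')$. Its variance function has degree four, so it also lies outside Casalis' classifications of homogeneous and simple quadratic families \cite{C91,C96}.

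Several of our tools are borrowed. Polynomial eigenfunctions of two-component Gibbs samplers are studied in \cite{DKS}, and their link with mean parameters in \cite{Pommeret}. The Lie algebra of Section~\ref{sec-lie} plays the role of Brockett's estimation algebra. Its analysis follows the theory of unitary highest weight modules, in particular the metaplectic factorization \cite{Neeb}. It is also related to results on commutative group actions on flag varieties \cite{Arz,FH}. Section~\ref{sec-run} uses Hadamard's factorization as in Cram\'er's theorem on normal laws, and the descent property of the concave--convex procedure \cite{YR}.

\subsection{Main contributions}

\begin{itemize}
\item Theorem~\ref{main} classifies the stable exponential families with invertible cross-covariance, in every dimension. Nothing is assumed about the cost beyond positivity of the kernel. The two spaces may differ, and the kernel need not come from a Markov semigroup. Proposition~\ref{curved} shows that smooth curved families give nothing more.
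\item Proposition~\ref{wish} solves the Riccati models in the list. The Gaussian bridge formula and convergence rate of \cite{ADM} carry over to Wishart marginals on every symmetric cone.
\item Theorem~\ref{run} answers the second question. Its hypothesis concerns one sequence of potentials, for one pair of marginals and one reference measure.
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec-back} contains definitions and quoted results. Section~\ref{sec-models} describes the models and states the classification. Section~\ref{sec-run} proves the rigidity theorem and can be read on its own. Section~\ref{sec-lie} proves the classification, with the algebraic details in Appendices~\ref{app-a} and~\ref{app-b}. Section~\ref{sec-disc} discusses the scope of the results, and Appendix~\ref{app-c} contains two remaining proofs.

\section{Background}\label{sec-back}

\subsection{Integral operators and Sinkhorn pairs}

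A prime denotes transposition. Let $(X,Y)$ have a law $\Pa$ equivalent to the product of its marginals, and set
$$
K(g)=\EE(g(Y)\mid X),\qquad \bar K(f)=\EE(f(X)\mid Y).
$$
To \emph{tilt} a law by a function $f$ is to multiply it by $e^f$ and normalize.

\begin{defi}\label{def}
Two $\RR^p$-valued statistics $S=S(X)$ and $T=T(Y)$ form a Sinkhorn pair if
\begin{enumerate}
\item[(a)] their joint Laplace transform is finite near $0$ and $\Cov(S,T)$ is invertible;
\item[(b)] there are functions $b_0,b,\bar b_0,\bar b$ such that, for $u,v$ near $0$,
$$
\log K(e^{v'T})=b_0(v)+b(v)'S,\qquad \log \bar K(e^{u'S})=\bar b_0(u)+\bar b(u)'T.
$$
\end{enumerate}
\end{defi}

Invertibility in (a) corresponds to that of $\beta$ in \eqref{lg}. Condition (b) is local, but it controls the entire algorithm.

\begin{lem}\label{global}
For a Sinkhorn pair the functions in (b) are analytic. Suppose $\eta,\mu$ are tilts of the marginals of $\Pa$ by linear functions of $S$ and $T$. Then every Sinkhorn bridge started from $\eta(dx)K(x,dy)$ is a tilt of $\Pa$ by some $u_n'S+v_n'T$.
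\end{lem}

The proof is in Appendix~\ref{app-c}.

\subsection{Jordan algebras and Wishart laws}

We use the following facts from \cite{FK}. Let $J$ be a simple Euclidean Jordan algebra, with unit $e$ and scalar product $\langle u,v\rangle=\tr(u\circ v)$. The possibilities are the real, complex and quaternionic Hermitian matrices, the spin factors and the Albert algebra. Put $L(u)v=u\circ v$ and $P(u)=2L(u)^2-L(u^2)$. For matrices, $P(u)v=uvu$. We have $P(\exp u)=\exp 2L(u)$ and $(P(u)v)^{-1}=P(u^{-1})v^{-1}$. Every scalar product for which all $L(u)$ are symmetric is a multiple of $\langle\cdot,\cdot\rangle$. We write $u\succ0$ if $u$ has positive spectrum.

By Gindikin's theorem, $\det(u)^{-\alpha}=\int e^{-\langle u,w\rangle}\varrho_\alpha(dw)$ for a positive measure $\varrho_\alpha$ exactly when $\alpha$ lies in the Wallach set of $J$. This set contains $0$, and $\varrho_\alpha$ lives on the closed positive cone. The Wishart law $\mathcal W_{\alpha,\tau}$, for $\tau\succ0$, is the tilt of $\varrho_\alpha$ by $-\langle\tau^{-1},w\rangle$. There is a symmetric Bessel kernel $I_\alpha\geq1$ on the support of $\varrho_\alpha$ such that
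\begin{equation}\label{bessel}
\int I_\alpha(w,\bar w)\,\mathcal W_{\alpha,\tau}(d\bar w)=e^{\langle\tau,w\rangle}.
\end{equation}
Indeed, $e^{\langle w,\bar w\rangle}=\sum_{\mathbf m}K_{\mathbf m}(w,\bar w)$, where the zonal kernels are nonnegative on the cone and $\int K_{\mathbf m}(w,\cdot)\,d\mathcal W_{\alpha,\tau}=(\alpha)_{\mathbf m}K_{\mathbf m}(w,\tau)$. If $(\alpha)_{\mathbf m}=0$, this forces $K_{\mathbf m}$ to vanish when one argument lies in the support. One takes $I_\alpha=\sum K_{\mathbf m}/(\alpha)_{\mathbf m}$ over the other indices; see \cite[Chapters XI and XV]{FK} and \cite{Mollers}.

\subsection{Two classification results}\label{quoted}

The \emph{variance function} of an exponential family expresses the covariance in terms of the mean $m$.

\smallskip\noindent\emph{Casalis' theorem} \cite{C96}. Suppose the variance function is $-\lambda^{-1}mm'$ plus an affine function of $m$. Up to an affine map, either $\lambda$ is a positive integer and the family is multinomial, or $\lambda=-\alpha<0$ and it is generated by one of the following. Here $M$ is a negative multinomial vector of shape $\alpha$, possibly empty, and $|M|$ is the sum of its entries.
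\begin{itemize}
\item The vector $M$.
\item A vector $(M,G,Z)$. Given $M$, the variable $G$ is gamma with shape $\alpha+|M|$. Given $(M,G)$, the possibly empty vector $Z$ is centered Gaussian with covariance $GI$.
\item A vector $(M,Z)$, where $Z$ given $M$ has Laplace transform $(\cos\theta)^{-\alpha-|M|}$.
\end{itemize}

\smallskip\noindent\emph{Prolongation theorem} (see \cite[Section 5]{Yam}). Let $\fs=\fs^-\oplus\fs^0\oplus\fs^+$ be a nontrivially graded complex simple Lie algebra. Call it \emph{projective} if, up to isomorphism, $\fs=\mathfrak{sl}_{n+1}$ with $n\geq1$ and $\fs^-\oplus\fs^0$ is the stabilizer of a line. Suppose it is not projective, and let $\phi:\fs^+\to\fs$ be linear with $[\phi(u),v]=[\phi(v),u]$. If $\phi$ takes values in $\fs^0$, then $\phi=\ad z$ for some $z\in\fs^-$. If it takes values in $\fs^-$, then $\phi=0$.

\section{Finite-dimensional Sinkhorn algorithms}\label{sec-models}

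\subsection{Riccati models}

Fix $J$, a number $\alpha$ in its Wallach set, and a unital Jordan homomorphism $\Phi$ from $J$ to the symmetric $k\times k$ matrices. We allow $k=0$ or $\alpha=0$, but not both. For $x\in\RR^k$ define $Q(x)\in J$ by $\langle Q(x),u\rangle=\frac12x'\Phi(u)x$. Set
$$
\nu_{m,\sigma}=\mathcal N(m,\Phi(\sigma))\otimes\mathcal W_{\alpha,\sigma},\qquad
q\big((x,w),(y,\bar w)\big)=e^{x'y}I_\alpha(w,\bar w).
$$
The laws $\nu_{m,\sigma}$ form an exponential family with statistic $s(x,w)=(x,Q(x)+w)$ and natural parameter $(\Phi(\sigma^{-1})m,-\sigma^{-1})$. By \eqref{bessel},
\begin{equation}\label{conj}
\int q\big((x,w),\cdot\big)\,d\nu_{c,\tau}=\exp\big(c'x+\langle\tau,Q(x)+w\rangle\big).
\end{equation}

A \emph{Riccati pair} is the pair $(s(x,w),s(y,\bar w))$ under the probability measure proportional to $q\cdot(\nu_{c,\tau}\otimes\nu_{\bar c,\bar\tau})$, where $\tau^{-1}\succ\bar\tau$. Formula \eqref{conj} gives (b). It also gives (a), because $(c,\tau)$ depends diffeomorphically on the natural parameter and $s$ has an invertible covariance.

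\begin{prop}\label{wish}
Let $(\eta,\mu)=(\nu_{m,\sigma},\nu_{\bar m,\bar\sigma})$, and let $K_0$ be proportional to $q\,\nu_{c_0,\tau_0}$. The $n$-th Sinkhorn transition is proportional to $q\,\nu_{c_n,\tau_n}$, where
$$
\tau_{2n+1}^{-1}=\sigma^{-1}+\tau_{2n},\qquad
c_{2n+1}=\Phi(\tau_{2n+1})\big(\Phi(\sigma^{-1})m-c_{2n}\big).
$$
The even steps are the same with $(\bar m,\bar\sigma)$. Put
$$
\varpi=P(\bar\sigma^{-1/2})\sigma^{-1},\quad r=-\tfrac12\varpi+(\varpi+\tfrac14\varpi^2)^{1/2},\quad
\bar\tau=P(\bar\sigma^{1/2})r,\quad \tau^{-1}=\sigma^{-1}+\bar\tau.
$$
The Schr\"odinger bridge is proportional to $q\cdot(\nu_{m-\Phi(\tau)\bar m,\tau}\otimes\nu_{\bar m-\Phi(\bar\tau)m,\bar\tau})$, and
$$
\|\tau_{2n}-\bar\tau\|=O\big((1+\lambda_{\min}(r+\varpi))^{-2n}\big).
$$
\end{prop}

\begin{proof}
A Sinkhorn step divides the target by \eqref{conj}, which gives the recursion. Hence $\upsilon_n=P(\bar\sigma^{-1/2})\tau_{2n}$ satisfies \eqref{ricc} in $J$. By the Shirshov--Cohn theorem, the subalgebra generated by $e,\varpi,\upsilon_0$ has no Albert factor. It therefore embeds in an algebra of real symmetric matrices, and the fixed point $r$ and the rate are those of \cite[Appendix A]{ADM}. By \eqref{conj} the stated coupling has marginals $\eta,\mu$. Its log-density with respect to $\Pa_0$ is a sum of integrable functions of each coordinate, so it minimizes the entropy.
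\end{proof}

For real symmetric matrices, $\Phi=\mathrm{id}$ and $\alpha=0$, this is the model of \cite{ADM}. For $k=0$, the kernel is that of a Wishart process \cite{Bru}, up to factors depending on one variable. When also $J=\RR$, it is that of a squared Bessel process.

\subsection{Scaling models}

Put $\varepsilon(u)=(1,e^{u_1},\ldots,e^{u_p})'$, indexed from $0$, and define $\bar\varepsilon(v)$ in the same way. A \emph{scaling pair} is a pair satisfying (a) such that, for some real matrix $B$,
\begin{equation}\label{scal}
\log\EE\,e^{u'S+v'T}=h\big(\varepsilon(u)'B\,\bar\varepsilon(v)\big)
\end{equation}
near $0$. The function $h$ is one of
$$
h(t)=t-1,\qquad h(t)=n\log t\ \ (n=1,2,\ldots),\qquad h(t)=-\alpha\log t\ \ (\alpha>0).
$$
The marginals are Poisson, multinomial and negative multinomial, respectively. In the third case we also allow the last entry $e^{u_p}$ of $\varepsilon$ to be replaced by $u_p$, and likewise for $\bar\varepsilon$. The corresponding coordinate is then gamma distributed. The case $h=\log$ is a coupling of two finite spaces.

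By (a), the entries of $B\bar\varepsilon(0)$ are nonzero, except possibly entry $0$ in the Poisson and gamma cases. A small change of $v$ in \eqref{scal} therefore amounts to translating $u$ and adding a constant. Uniqueness of Laplace transforms gives (b), with $(X,Y)=(S,T)$.

Write $z=\varepsilon(u)$ and $\bar z=\bar\varepsilon(v)$. Without a gamma coordinate, the first marginal of the tilt by $u'S+v'T$ is determined by the products $z_i(B\bar z)_i$. A Sinkhorn step is thus the row scaling $z_i\propto\pi_i/(B\bar z)_i$, where $\pi$ depends on the target. A gamma coordinate is updated by $u_p=\mathrm{const}-(B\bar z)_0/(B\bar z)_p$.

\subsection{A classification theorem}

A \emph{Gaussian pair} is a jointly Gaussian pair satisfying (a). For these, only the means move. We can now state the first main result.

\begin{theo}\label{main}
Let $(S,T)$ be a Sinkhorn pair. After invertible affine changes of $S$ and of $T$, it splits into independent pairs, each of which is a Gaussian pair, a Riccati pair or a scaling pair. Conversely, every such product satisfies (a) and (b) with $(X,Y)=(S,T)$.
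\end{theo}

The converse was checked above, and the direct part is proved in Section~\ref{sec-lie}. When $S$ and $T$ are injective, the theorem identifies the two spaces, the marginals and the cost, up to null sets and terms depending on one variable.

\subsection{Curved families}

The restriction to exponential families costs nothing. In the next statement functions are taken modulo constants.

\begin{prop}\label{curved}
Assume $K$ and $\bar K$ are injective on $L^2$. Let $\Ma\ni0$ be a finite-dimensional $C^1$ submanifold of $L^2(X)\times L^2(Y)$, whose points $(f,g)$ define tilts $\Pa_{f,g}$ of $\Pa$ by $f+g$. Assume that $\log K(e^g)$ and $\log\bar K(e^f)$ are $C^1$ maps from $\Ma$ to $L^2$, with differentials $Kg$ and $\bar Kf$ at $0$. Suppose that, near $0$, a Sinkhorn step from one member towards either marginal of another member stays in the family. Then $\Ma$ coincides near $0$ with $\{(u'S,v'T)\}$ for a Sinkhorn pair $(S,T)$.
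\end{prop}

The proof is in Appendix~\ref{app-c}.

\section{Rigidity of a single run}\label{sec-run}

\subsection{A rigidity theorem}

Call $\psi:\RR^d\to\RR$ \emph{regular} if it is the sum of a Lipschitz function and a $C^2$ function whose Hessian lies between two positive multiples of $I$. For example, finite Gaussian mixtures with a common covariance have regular potentials. The second main result is the following.

\begin{theo}\label{run}
Let $\eta,\mu$ have densities $e^{-U},e^{-V}$ with $U,V$ regular, and let $K_0$ have the density \eqref{lg}. The following are equivalent.
\begin{enumerate}
\item[(i)] The potentials $(U_n)_{n\geq0}$ and $(V_n)_{n\geq0}$ in \eqref{pot} span finite-dimensional spaces.
\item[(ii)] After invertible linear changes of $x$ and of $y$,
$$
\eta=\eta^{(1)}\otimes\eta^{(2)},\qquad \mu=\mu^{(1)}\otimes\mu^{(2)},\qquad K_0=K^{(1)}\otimes K^{(2)},
$$
where $\eta^{(1)},\mu^{(1)}$ are Gaussian and $\mu^{(2)}=\eta^{(2)}K^{(2)}$. Either factor may be absent.
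\end{enumerate}
\end{theo}

Condition (i) does not provide an open set of parameters, so Theorem~\ref{main} does not apply. The proof uses different tools.

\begin{rmk}
Some assumption on the marginals is needed. On $\RR\times\mathbb N$, take the law proportional to $\exp(xy+ax-be^x)\,c^y/y!$, with $a>0$ and $b>c>0$. It is a bridge for the quadratic cost. The variable $Y$ is Poisson given $X$, and $e^X$ is gamma given $Y$. Thus $(e^X,Y)$ is a non-Gaussian Sinkhorn pair.
\end{rmk}

In this section we work modulo additive constants, and \emph{quadratic} means of degree at most two. Change $y$ linearly so that the cross term of $\log q$ is $x'y$. Set
$$
\La(\psi)(x)=\log\int e^{x'y-\psi(y)}dy.
$$
Up to fixed functions, the potentials are the even and the odd terms of the sequence
$$
\Lambda_{2n+1}=\La(U+\Lambda_{2n}),\qquad \Lambda_{2n+2}=\La(V+\Lambda_{2n+1}).
$$
Here $\Lambda_0$ is the log-Laplace transform of $K_0(0,\cdot)$. The $n$-th transition $K_n(x,\cdot)$ has log-Laplace transform $\Lambda_n(x+\cdot)-\Lambda_n(x)$.

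Suppose $\psi=\psi_0+W$, with $\psi_0$ strongly convex and $W$ Lipschitz. Then
\begin{equation}\label{hess}
0\prec\nabla^2\La(\psi)\preceq CI,
\end{equation}
where $C$ depends only on $d$ and the two constants. Indeed, every linear tilt of $e^{-\psi_0}$ has uniformly Gaussian tails around its mean $m$. Tilting further by $-W$ multiplies the density by at most $C_1e^{C_1|y-m|}$, so the covariance stays bounded. In particular \eqref{hess} holds uniformly for the $\Lambda_n$.

\subsection{Quadratic increments}

\begin{lem}\label{quad}
The sequences $\Lambda_{2n}$ and $\Lambda_{2n+1}$ converge locally uniformly to functions satisfying $\Lambda=\La(V+\bar\Lambda)$ and $\bar\Lambda=\La(U+\Lambda)$. Under (i), the differences $\delta_{2n}=\Lambda_{2n}-\Lambda$ and $\delta_{2n+1}=\Lambda_{2n+1}-\bar\Lambda$ are quadratic for all large $n$.
\end{lem}

\begin{proof}
Sinkhorn bridges converge in total variation when the cost $c\geq0$ is continuous and $e^{tc}\in L^1(\eta\otimes\mu)$ for some $t>0$ \cite{NW}. This applies to $c=-\log q+\mathrm{const}$. Hence every subsequence has a further subsequence along which $K_{2n}(x,\cdot)$ converges to the bridge transition for almost every $x$. By tightness and \eqref{hess}, the means $\nabla\Lambda_{2n}(x)$ stay bounded and the Laplace transforms converge locally uniformly. The limit is determined by the bridge, so the whole sequence converges. The odd case is the same, and dominated convergence gives the two equations.

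Under (i), the $\delta_{2n}$ tend to $0$ in the finite-dimensional span $E$ of the $\Lambda_{2n}$. Fix $z\in\RR^d$. By \eqref{hess}, the functions $e^{\Lambda_{2n}(tz)}$ and $e^{\Lambda(tz)}$ are entire in $t$, of order at most two. For $f\in E$, the derivative of $f(tz)$ is therefore meromorphic. Its residue at a given point is a linear form on $E$, which takes integer values on the $\delta_{2n}$. Finitely many of these forms span the others, so they all vanish on $\delta_{2n}$ for large $n$.

For such $n$, the function $e^{\delta_{2n}(tz)}$ is entire, zero-free and of order at most two. By Hadamard's theorem, $\delta_{2n}(tz)$ is quadratic in $t$. Finitely many of the forms $f\mapsto\partial_z^jf(0)$, with $j\geq3$ and $z\in\RR^d$, span the others on $E$. So they all vanish on $\delta_{2n}$ for large $n$, and analyticity gives the claim. The odd case is identical.
\end{proof}

\subsection{Gaussian directions}

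Let $\psi$ be regular and $\Lambda=\La(\psi)$. Integration by parts and uniqueness of Laplace transforms give
\begin{equation}\label{dir}
\partial_z\Lambda(x)\equiv a'x+b\quad\Longleftrightarrow\quad\partial_a\psi(y)\equiv z'y-b.
\end{equation}
Define
$$
G=\{z:\partial_z\Lambda\text{ is affine}\},\qquad G_*=\{a:\partial_a\psi\text{ is affine}\}.
$$
On $G$ the map $\nabla^2\Lambda(x)$ does not depend on $x$, and by \eqref{dir} it is a bijection onto $G_*$.

Let $E\subset G$ be a subspace and $F=\nabla^2\Lambda\,E$. Since $\nabla^2\Lambda\succ0$, we may write $x=x_1+x_2\in E\oplus F^\perp$ and $y=y_1+y_2\in F\oplus E^\perp$. Then $x'y=x_1'y_1+x_2'y_2$, and \eqref{dir} gives
\begin{equation}\label{split}
\Lambda=\Lambda^{(1)}(x_1)+\Lambda^{(2)}(x_2),\qquad \psi=\psi^{(1)}(y_1)+\psi^{(2)}(y_2).
\end{equation}
The first terms are quadratic, $\psi^{(2)}$ is regular, and $\Lambda^{(i)}=\La(\psi^{(i)})$ in dual coordinates.

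The next lemma is the key step. Its increments may be indefinite.

\begin{lem}\label{step}
Let $\psi$ and $\psi+\bar\delta$ be regular, with $\La(\psi+\bar\delta)=\La(\psi)+\delta$ for quadratic functions $\delta,\bar\delta$. If $G=\{0\}$, then $\delta$ and $\bar\delta$ are affine.
\end{lem}

\begin{proof}
Let $R,\bar R$ be the Hessians of $\delta,\bar\delta$. We first find a matrix $A\succ0$ such that
\begin{equation}\label{fix}
(A+R)^{-1}=A^{-1}+\bar R\succ0.
\end{equation}
Along some sequence $t\to\infty$, the functions $t^{-2}\psi(ty)$ converge locally uniformly to a function $\psi_\infty$. Both $\psi_\infty$ and $\psi_\infty+\frac12y'\bar Ry$ are strongly convex with Lipschitz gradient. Laplace's method gives an identity between Legendre transforms:
$$
\big(\psi_\infty+\tfrac12y'\bar Ry\big)^*=\psi_\infty^*+\tfrac12x'Rx.
$$
Let $\mathcal A$ be the closure of the set of Hessians of $\psi_\infty^*$ at points where its gradient is differentiable. This set is nonempty and compact, and $A\succ0$ and $A+R\succ0$ on it. Legendre transformation inverts Hessians, so $\mathcal A$ is stable under $A\mapsto A_+=(A^{-1}+\bar R)^{-1}-R$.

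Let $A$ minimize over $\mathcal A$ the function
$$
\Psi(B)=\log\det B-\log\det(B+R)+\tr(\bar RB).
$$
Replace the concave term $\log\det B$ by its tangent at $A$. The result is a strictly convex majorant of $\Psi$, equal to $\Psi$ at $A$, whose minimizer is $A_+$. Thus $\Psi(A_+)<\Psi(A)$ unless $A_+=A$. This proves \eqref{fix}.

Comparing Laplace transforms shows that $e^{-\psi-\bar\delta}*g_A$ is proportional to a translate of $e^{-\psi}*g_{A+R}$. By \eqref{fix}, both convolutions are expressed through the same function $F=\La(\psi+\frac12y'(A+R)^{-1}y)$. It follows that, for some vector $c$,
$$
F(Mx+c)-F(x)\ \text{ is quadratic},\qquad M=A^{-1}(A+R).
$$
The matrix $M$ is diagonalizable, with eigenvalues $m_i>0$. In an eigenbasis,
$$
m_im_j\,\mathrm{osc}(\partial_i\partial_jF)=\mathrm{osc}(\partial_i\partial_jF),
$$
and these oscillations are finite by \eqref{hess}. So $\partial_i\partial_jF$ is constant unless $m_im_j=1$.

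Suppose $m_i\neq1$. For any $j,k$, one of $m_im_j$, $m_im_k$, $m_jm_k$ differs from $1$, so $\partial_i\partial_j\partial_kF=0$. Thus $\partial_iF$ is affine. Adding a quadratic function to $\psi$ does not change $G_*$, so \eqref{dir} gives $G_*\neq\{0\}$, a contradiction. Hence $M=I$, and $R=\bar R=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{run}}

Under (ii), the second factor never moves and the first has quadratic potentials. This gives (i).

Assume (i), and put $\psi=V+\bar\Lambda$. For large $n$ we have $\La(\psi+\delta_{2n-1})=\Lambda+\delta_{2n}$, with quadratic increments by Lemma~\ref{quad}. Such increments change neither $G$ nor $G_*$. So \eqref{split}, with $E=G$, splits both increments. By Lemma~\ref{step}, applied to $\psi^{(2)}$, their second components are affine.

Write $\delta^{(2)}_{2n-1}(y_2)=c_n'y_2$. Then $\nabla^2\Lambda^{(2)}$ has period $c_n$, and $c_n\to0$. If $c_n\neq0$ infinitely often, this Hessian is constant along a limit direction of the $c_n$, which contradicts the definition of $G$. Hence both second components vanish for large $n$.

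Let $E_n$ be the linear span of the values of $\nabla\delta_n$. We have shown that $E_{2n-1}\subset G$ for large $n$. On the Gaussian factor,
$$
\nabla\delta_{2n}(x)=-\nabla^2\Lambda\;\nabla\delta_{2n-1}(y),\qquad y=\nabla\Lambda_{2n}(x),
$$
and $x_1\mapsto y_1$ is onto. Therefore $E_{2n}=\nabla^2\Lambda\,E_{2n-1}$. Symmetrically, $E_{2n}$ consists of Gaussian directions of $\bar\Lambda$, and $E_{2n+1}=\nabla^2\bar\Lambda\,E_{2n}$.

The spaces $E=\sum_{n\geq n_0}E_{2n+1}$ and $F=\sum_{n\geq n_0}E_{2n}$ do not depend on $n_0$ once it is large. They satisfy $F=\nabla^2\Lambda\,E$ and $E=\nabla^2\bar\Lambda\,F$. So \eqref{split} holds for $\Lambda$, $V+\bar\Lambda$, $\bar\Lambda$ and $U+\Lambda$ in the same coordinates. By subtraction, $\eta$ and $\mu$ split with Gaussian first factors. Also $\delta_n$ is a quadratic function of the first component for large $n$.

This last property propagates backwards. If it holds for $\delta_{2n}$, uniqueness of Laplace transforms shows that $e^{-V-\Lambda_{2n-1}}$ is a Gaussian function of $y_1$ times $e^{-\psi^{(2)}}$. So it holds for $\delta_{2n-1}$, and the other parity is the same. At $n=0$ it says that $K_0$ splits and that $K^{(2)}$ is the second factor of the bridge transition. Hence $\eta^{(2)}K^{(2)}=\mu^{(2)}$.\qed

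\section{The Lie algebra of a Sinkhorn pair}\label{sec-lie}

\subsection{Mean parameters}

Let $(S,T)$ be a Sinkhorn pair. By a singular value decomposition, we may take $S$ and $T$ centered, with identity covariances and
$$
\Cov(S,T)=\Gamma=\mathrm{diag}(e^{-d_1},\ldots,e^{-d_p}).
$$
Each $d_j$ is positive, since $S_j=T_j$ cannot hold under the product of the marginals.

Differentiating (b) gives $\EE(T\mid X)=\Gamma S$, $\EE(S\mid Y)=\Gamma T$ and $b(v)=\Gamma v+O(|v|^2)$. Let $\kappa,\bar\kappa$ be the log-Laplace transforms of $S,T$. Tilting $\Pa$ by $v'T$ tilts its first marginal by $b(v)'S$. Hence
\begin{align}
\nabla\kappa(b(v))&=\Gamma\,\nabla\bar\kappa(v),\label{mean}\\
\log\EE\,e^{u'S+v'T}&=\bar\kappa(v)+\kappa(u+b(v))-\kappa(b(v)).\label{joint}
\end{align}
In particular, \emph{a Sinkhorn pair is determined in law by its marginals and its cross-covariance}.

\subsection{The Gibbs loop operator}

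Let $\Ha\subset L^2$ be the space of complex polynomials in $S$, with constant function $\one$. For a multi-index $k$, let $h_k$ be $S^k$ minus its projection on the polynomials of lower degree. Define $\bar\Ha$ and $\bar h_k$ from $T$ in the same way.

By (b), $K(T^k)=e^{-k'd}S^k$ up to terms of lower degree, and likewise for $\bar K$. Since $K$ and $\bar K$ are adjoint,
$$
K\bar h_k=e^{-k'd}h_k,\qquad \bar Kh_k=e^{-k'd}\bar h_k.
$$
The Gibbs loop operator of \cite{ADM} is therefore $K\bar K=e^{-2N}$ on $\Ha$, where $Nh_k=(k'd)h_k$. The operator $N$ is symmetric and nonnegative, with kernel $\CC\one$. Its spectral subspaces below any level are finite-dimensional.

The map $O=e^NK:\bar\Ha\to\Ha$ is unitary. Regard $S_j,T_j$ as multiplication operators, and set
$$
\tilde T_j=OT_jO^{-1},\qquad \fa=\mathrm{span}(I,S_1,\ldots,S_p),\qquad \fb=\mathrm{span}(I,\tilde T_1,\ldots,\tilde T_p).
$$
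Note that $\tilde T_j\one=S_j$. Let $\fg$ be the complex Lie algebra generated by $N$, $\fa$ and $\fb$. It is stable under the adjoint $*$. We write $\CC$ for $\CC I$ and $\chi(A)=\EE(A\one)$.

\begin{prop}\label{finite}
The algebra $\fg$ is finite-dimensional. It is the sum of its weight spaces $\fg_\omega=\{A:[N,A]=\omega A\}$, $\omega\in\RR$. The map $A\mapsto A\one$ sends each of $\fa$ and $\fb$ bijectively onto $\fg\one$.
\end{prop}

\begin{proof}
For $F\in\Ha$, let $\hat F(m)$ be its expectation under the linear tilt for which $S$ has mean $m$. This analytic germ determines $F$. By \eqref{mean} and its dual, $K$ and $\bar K$ both act by $\hat F(m)\mapsto\hat F(\Gamma m)$. If $NF=\omega F$, then $\hat F$ can thus contain only the monomials $m^k$ with $k'd=\omega$. So every $\hat F$ is a polynomial, $N$ acts as $\sum d_jm_j\partial_j$, and $O$ acts as the identity.

Moreover $S_j$ acts as $m_j+(\mathsf V(m)\nabla)_j$, where $\mathsf V$ is the variance function, and $\tilde T_j$ has the same form. Hence every $A\in\fg$ is a first-order operator. It is determined by the polynomials $A\one$ and $AS_j$. It is therefore a finite sum of eigenvectors of $\ad N$, and these belong to $\fg$.

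For $A\in\fg_{\leq0}$, the polynomials $A\one$ and $AS_j$ lie in a fixed finite-dimensional space. So $\fg_{\leq0}$ and its adjoint $\fg_{\geq0}$ are finite-dimensional. Finally, $\EE(AF)$ is a linear combination of $\hat F(0)=\EE F$ and $\nabla\hat F(0)=\EE(FS)$. Thus $A^*\one\in\fa\one$ for every $A\in\fg$.
\end{proof}

Operators of negative weight kill $\one$, those of weight zero preserve $\CC\one$, and those of positive weight have range orthogonal to $\one$. This yields a factorization rule. If $A_0,\ldots,A_r$ belong to mutually commuting algebras, each spanned by weight vectors, then
\begin{equation}\label{fact}
\chi(A_0\cdots A_r)=\chi(A_0)\cdots\chi(A_r).
\end{equation}
Indeed, for weight vectors both sides vanish unless every weight is zero, and then $\one$ is a common eigenvector.

\subsection{Decomposition into blocks}

Let $\fp=\{A\in\fg:A\one\in\CC\one\}$. This subalgebra contains $\fg_{\leq0}$, and $\fg=\fa+\fp=\fb+\fp$. The next two propositions are proved in Appendix~\ref{app-a}.

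\begin{prop}\label{struct}
We have $\fg=\fv\oplus\fl$ and $\fl=\fc\oplus\fs_1\oplus\cdots\oplus\fs_r$. All summands are stable under $*$ and $\ad N$, and the following hold.
\begin{enumerate}
\item The space $\fv$ has a basis $a_j,a_j^*$ with $a_j\one=0$, $[a_i,a_j]=0$ and $[a_i,a_j^*]=\delta_{ij}$.
\item The subalgebra $\fl$ is reductive and contains $I$ and $N$, and $[\fl,\fv]\subset\fv$. The $\fs_i$ are simple ideals of $\fl$, and $\fc$ is an ideal of $\fl$ contained in $\fp$.
\item Each $\fs=\fs_i$ is graded as $\fs^-\oplus\fs^0\oplus\fs^+$ by the eigenvalues $-1,0,1$ of $\ad H$, for some $H=H^*\in\fs$ commuting with $N$. We have $\fp\cap\fs=\fs^-\oplus\fs^0$. On $\fs$, the form $\chi$ is a nonzero multiple of $\mathsf B(H,\cdot)$, where $\mathsf B$ is the Killing form.
\item The space $\fg\one$ is the orthogonal sum of $\CC\one$, $\fv\one$ and the $\fs_i^+\one$. The projection $\fa_i$ of $\fa$ on $\fs_i$ is complementary to $\fp\cap\fs_i$, and likewise for $\fb$.
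\end{enumerate}
\end{prop}

Put $\fv_i=[\fs_i,\fv]$, and let $\fv_0$ be the subspace of $\fv$ commuting with every $\fs_i$. Let $\mathcal U_i$ be the associative algebra generated by $I,\fv_i,\fs_i$, with the convention $\fs_0=0$.

\begin{prop}\label{blocks}
The algebras $\mathcal U_0,\ldots,\mathcal U_r$ commute with each other. Each of $\fa$ and $\fb$ is spanned by its intersections with them.
\end{prop}

We can thus write $S=(S^{(0)},\ldots,S^{(r)})$ and $T=(T^{(0)},\ldots,T^{(r)})$, with $S^{(i)}$ and $\tilde T^{(i)}$ in $\mathcal U_i$. For polynomials $F,G$,
$$
\EE\big(F(S)G(T)\big)=\chi\big(F(S)\,e^{-N}G(\tilde T)e^{N}\big).
$$
Conjugation by $e^{-N}$ preserves each $\mathcal U_i$, so these moments factorize by \eqref{fact}. They determine the law by (a). The pairs $(S^{(i)},T^{(i)})$ are therefore independent, and each is again a Sinkhorn pair.

Theorem~\ref{main} now follows from the next proposition, which is proved in Appendix~\ref{app-b}.

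\begin{prop}\label{ident}
Up to affine changes, block $0$ is the product of a Gaussian pair and a Poisson scaling pair. A block $i\geq1$ is a scaling pair if $\fs_i$ is projective and $\fv_i=0$. Otherwise it is a Riccati pair.
\end{prop}

\section{Discussion}\label{sec-disc}

\subsection{Entropic optimal transport and filtering}

The comparison with the Kalman and Wonham filters in \cite{ADM} turns out to be exhaustive. On any nondegenerate stable family, the Sinkhorn algorithm consists of Riccati equations, affine updates of means, and matrix scaling. The list of laws is wider than the Gaussian and finite ones, and it gives exact test cases on cones and for count data. In the setting of Theorem~\ref{run}, by contrast, no finite linear basis represents the iterates exactly outside the Gaussian case.

\subsection{Scope of the results}

Theorem~\ref{main} does not treat singular or rectangular cross-covariances. It identifies the form \eqref{scal}, but does not describe which matrices $B$ make it the log-Laplace transform of a probability measure. In Theorem~\ref{run}, the upper Hessian bounds serve to produce the fixed point \eqref{fix}. We do not know whether Gaussian tail bounds alone would suffice.

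\appendix

\section{Structure of the Lie algebra}\label{app-a}

\subsection*{Proof of Proposition~\ref{struct}}

\emph{Abelian ideals.} We claim that
\begin{equation}\label{normal}
A\in\fg_\omega,\quad\omega\neq0,\quad[A,A^*]=0\quad\Longrightarrow\quad A=0.
\end{equation}
We may take $\omega<0$, so that $A$ is locally nilpotent. Since $\|A^*F\|=\|AF\|$ for all $F$, we have $\ker A^2=\ker A$, which proves the claim.

Every ideal is a sum of weight spaces. By \eqref{normal}, a $*$-stable abelian ideal lies in $\fg_0$, so it commutes with $\fg_{>0}$. By the Poincar\'e--Birkhoff--Witt theorem, $\fg_{>0}$ generates $\Ha$ from $\one$. Such an ideal therefore consists of scalars.

\smallskip\emph{The nilradical.} Let $\fn$ be the largest nilpotent ideal. It is $*$-stable, and its center is $\CC$. If its nilpotency class were at least three, the next-to-last nonzero term of its lower central series would be abelian and noncentral. So $[\fn,\fn]\subset\CC$.

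Scalar commutators of nonzero weight vanish, and commutators of weight-zero elements kill $\one$. Hence $\fn\cap\fg_0$ is central in $\fn$, and equals $\CC$. Put $\fv=\fn_{<0}\oplus\fn_{>0}$. On $\fn_{<0}$ the form $[a,a^*]=\|a^*\one\|^2$ is nondegenerate, so it is positive definite. This gives (1).

Let $\fl=\{A:[A,\fv]\subset\fv\}$. For any $A\in\fg$, the scalar part of $[A,\cdot]$ on $\fv$ equals $[v,\cdot]$ for a unique $v\in\fv$. So $\fg=\fv\oplus\fl$.

If $\mathfrak r$ is the radical of $\fl$, then $\mathfrak r+\fv$ is a solvable ideal of $\fg$. Thus $[\fl,\mathfrak r]\subset\fn\cap\fl=\CC$. Commuting with $N$ shows $\mathfrak r\subset\fg_0$, and then $[\fl,\mathfrak r]=0$ by the argument used for $\fn\cap\fg_0$. So $\fl$ is reductive.

Let $\fc$ be the sum of the center of $\fl$ and of its simple ideals contained in $\fp$. Let $\fs_i$ be the other simple ideals. Each contains a nonzero element of positive weight, so $\fs_i^*=\fs_i$ by \eqref{normal}. This gives (2).

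\smallskip\emph{The simple factors.} Fix $\fs=\fs_i$ and put $\fp_i=\fp\cap\fs$. This subalgebra contains $\fs_{\leq0}$, so it is a proper parabolic subalgebra. We have $\fs=\fa_i+\fp_i$, with $\fa_i$ abelian. By Poincar\'e--Birkhoff--Witt, the ideal generated by $\fa_i\cap\fp_i$ lies in $\fp_i$. So this intersection is zero.

Choose a Cartan subalgebra containing the component of $N$ in $\fs$. Let $H$ be the grading element of $\fp_i$ in it. Thus $\fp_i=\fs^{\leq0}$, and $\fs^1$ generates $\fs^{>0}$. The space
$$
\fs^{\leq1}=\fp_i+(\fa_i\cap\fs^{\leq1})
$$
is stable under $\ad\fp_i$. Since $\fa_i$ is abelian, it is a subalgebra, and so it equals $\fs$. The grading thus has three terms, and $\fp_i$ is maximal.

The form $\chi$ vanishes on $[\fp_i,\fp_i]$ and on $\fs^+\subset\fs_{>0}$. Hence $\chi=c\,\mathsf B(H,\cdot)$ for some $c$. For $u\in\fs^+$ we have $\chi([u^*,u])=\|u\one\|^2$, so $c\neq0$. Since $\chi(A^*)=\overline{\chi(A)}$, the element $cH$ is self-adjoint, and $*$ permutes $\fs^\pm$. It reverses weights, so it exchanges them, and $H^*=H$. This gives (3).

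It remains to check the orthogonality in (4). For $u\in\fs_i^+$ we have $\chi(a_ju)=\chi([a_j,u])=0$, since $\chi$ vanishes on $\fv$. For $v\in\fs_l^+$ with $l\neq i$, we have $\chi(v^*u)=\chi(uv^*)=0$.\qed

\subsection*{Proof of Proposition~\ref{blocks}}

We treat $\fa$; the argument for $\fb$ is identical.

\smallskip\emph{Step 1: quadratic parts.} For $A\in\fl$, let $\rho(A)$ be its commutator action on $\fv$, which preserves the symplectic form $[\cdot,\cdot]$. There is a unique symmetrized quadratic form $A^\sharp$ in the elements of $\fv$ with the same action. Put $A^\flat=A-A^\sharp$, which commutes with $\fv$. The maps $\sharp$ and $\flat$ are commuting representations of $\fl$, compatible with $*$ and with weights.

If $A\in\fp\cap\fl$, then $\rho(A)$ preserves the span of the $a_j$. So $\one$ is an eigenvector of $A^\sharp$ and of $A^\flat$. For $c\in\fc$, the operator $c^\flat$ commutes with $\fv$ and with the $\fs_i^\flat$, which together generate $\Ha$ from $\one$. It is therefore scalar, and $c=a^*Ca+\mathrm{const}$ for some matrix $C$.

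\smallskip\emph{Step 2: Gaussian and Poisson modes.} The projection of $\fa$ on $\bigoplus\fs_i$ lies in $\bigoplus\fa_i$. Together with $\bigoplus\fp_i$ it spans $\bigoplus\fs_i$, so it equals $\bigoplus\fa_i$. By counting dimensions, its kernel $\fa^0$ satisfies $\fa^0\one=\CC\one\oplus\fv\one$.

A self-adjoint $f\in\fa^0$ has the form
$$
f=a^*C_fa+a^*\xi(f)+\xi(f)^*a+\mathrm{const}.
$$
The coordinates $\xi_j$ extend to a basis of linear forms on $\fa^0/\CC$. Commutativity means that
$$
[C_f,C_g]=0,\qquad C_f\xi(g)=C_g\xi(f),\qquad \xi(f)^*\xi(g)\in\RR.
$$
Diagonalize the $C_f$ by a unitary change of the $a_j$. The second relation gives $C_f=\mathrm{diag}(t_j\xi_j(f))$ for constants $t_j$. Where $t_j\neq0$, a change of phase makes $t_j$ and $\xi_j$ real. By the third relation, a unitary change makes the remaining $\xi_j$ real. So $\fa^0$ has the basis $I$ and
\begin{equation}\label{modes}
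f_j=t_ja_j^*a_j+a_j+a_j^*.
\end{equation}
These are independent random variables. They are standard Gaussian if $t_j=0$, and affine images of Poisson variables otherwise. Let $\fx\subset\fv$ be the span of the Gaussian ones.

If $t_j\neq0$, then $a_j^*a_j$ belongs to $\fc$ and commutes with $\fs_i$. So $\fs_i$ preserves the lines of $a_j$ and $a_j^*$, and acts trivially on them. The Poisson modes thus lie in $\fv_0$.

\smallskip\emph{Step 3: $\fa_i\subset\fa$.} Let $f\in\fa_i$ be self-adjoint. Choose a self-adjoint lift $f+c+v\in\fa$, with $c\in\fc$ and $v\in\fv$. It commutes with the Poisson elements $f_j$. After subtracting multiples of these, neither $c$ nor $v$ involves a Poisson mode. Commutation with $\fx$ then gives $v\in\fx$ and $\rho(f+c)\fx=0$.

Thus $\rho(f+c)$ kills the symplectic orthogonal of $\fx$. Its range is contained in $\fx$, and its square is zero. The map $\rho(c)$ is diagonalizable. Its eigenspaces are $\fs_i$-modules, on which $\rho(f)$ has zero trace. So $\rho(c)=0$, the element $c$ is scalar, and $f\in\fa$. We have proved
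\begin{equation}\label{nil}
\fa=\fa^0\oplus\bigoplus_i\fa_i,\qquad \mathrm{im}\,\rho(f)\subset\fx\subset\ker\rho(f)\quad(f\in\fa_i).
\end{equation}
In particular $\rho(\fa_i)\rho(\fa_l)=0$. No irreducible summand of $\fv$ can then be a tensor product of nontrivial modules of two factors. Hence $\fv=\bigoplus_{i\geq0}\fv_i$. Invariance of the symplectic form shows that the $\mathcal U_i$ commute.

\smallskip\emph{Step 4: a normal form.} Unless $\fs=\fs_i$ is projective and $\fv_i=0$, there is $z\in\fs^-$ such that
\begin{equation}\label{cayley}
\fa_i=\{f_u:u\in\fs^+\},\qquad f_u=e^{\ad z}u=u+[z,u]+\tfrac12[z,[z,u]].
\end{equation}

Suppose first that $\fs$ is not projective. Write the elements of $\fa_i$ as $u+\phi_0(u)+\phi_-(u)$, according to the grading. Commutativity gives $[\phi_0(u),v]=[\phi_0(v),u]$, so $\phi_0=\ad z$ by the prolongation theorem. After applying $e^{-\ad z}$ we have $\phi_0=0$. The same theorem then gives $\phi_-=0$.

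Suppose next that $\fs=\mathfrak{sl}_{n+1}$, that $\fp_i$ stabilizes the line $\CC\zeta$, and that $\fv_i\neq0$. Then $\rho$ is faithful on $\fs$, so \eqref{nil} gives $(\ad f)^3=0$ for $f\in\fa_i$. As a matrix, $f$ therefore has square zero. By polarization, $\fa_i$ kills the hyperplane $\fa_i\zeta$, which is complementary to $\zeta$. By dimension, it consists of all traceless matrices killing this hyperplane. The group $\exp\fs^-$ is transitive on such hyperplanes, which gives \eqref{cayley}.

\smallskip\emph{Step 5: splitting $\fx$.} Assume \eqref{cayley}, and put
$$
J=\{u\in\fs^+:u\one\text{ is real}\}.
$$
Since $\fa_i$ is a $*$-stable space of multiplication operators, $J$ is a real form of $\fs^+$, and $f_u=f_u^*$ exactly when $u\in J$. For $u\in J$ we thus have
\begin{equation}\label{star}
u^*=\tfrac12[z,[z,u]],\qquad [z,u]^*=[z,u].
\end{equation}
The number $\chi([z,u])$ is real for all $u\in J$, and it is the scalar product of $u\one$ and $z^*\one$. So $e:=z^*$ belongs to $J$.

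By \eqref{star} with $u=e$, the elements $e$, $[z,e]$, $-z$ form an $\mathfrak{sl}_2$-triple. The space $\fs^+$ is killed by $\ad e$ and by $(\ad z)^3$, and $(\ad z)^2$ is injective on it. So $[z,e]$ acts on $\fs^+$ as $2$. Since $\fs^0$ acts faithfully there, $[z,e]=2H$.

The map $\rho(e)$ is conjugate to $\rho(f_e)$, so its square is zero. The eigenvalues of $\rho(H)$ therefore lie in $\{0,\pm\frac12\}$. The zero eigenspace is killed by $\fs^\pm$, hence by $\fs$. Only $\pm\frac12$ occur on $\fv_i$, so the kernel of $\rho(f_e)$ in $\fv_i$ equals its range. By \eqref{nil}, $\fx=\bigoplus_{i\geq0}(\fx\cap\fv_i)$. With \eqref{modes} and \eqref{nil}, this completes the proof.\qed

\section{Identification of the blocks}\label{app-b}

This appendix proves Proposition~\ref{ident}.

\subsection*{A Riccati differential equation}

Fix $\fs=\fs_i$. Let $f=u+f_0+u^*\in\fa_i$ be self-adjoint, with $u\in\fs^+$ and $f_0\in\fs^0$. For $w\in\fs^+$, expanding $e^{-w}fe^w$ gives the identity of formal series
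\begin{equation}\label{flow}
f\,e^w\one=e^w\Big(u+[f_0,w]+\tfrac12[[u^*,w],w]+\chi\big(f_0+[u^*,w]\big)\Big)\one.
\end{equation}
Hence $e^{tf}\one=e^{\ell(t)}e^{w(t)}\one$, where $\ell(0)=0$, $w(0)=0$ and
\begin{equation}\label{ode}
\dot w=u+[f_0,w]+\tfrac12[[u^*,w],w],\qquad \dot\ell=\chi\big(f_0+[u^*,w]\big).
\end{equation}
Eigenspaces of $H$ are orthogonal. So $\ell$ is the log-Laplace transform of $f$, and $w\one$ represents the mean of $S^{(i)}$ under the tilt by $tf$.

The computation of $\ell$ also holds in the representations $\sharp$ and $\flat$. In these, $\chi$ is replaced by a multiple of itself, because $\fp_i/[\fp_i,\fp_i]$ is one-dimensional.

\subsection*{Riccati blocks}

Assume \eqref{cayley}, which then also holds for $\fb$.

\smallskip\emph{The Jordan algebra.} The formula $u\circ v=\frac12[[z,u],v]$ defines a Jordan product on $\fs^+$, a homotope of the Jordan pair $(\fs^+,\fs^-)$ \cite{Loos}. Its unit is $e$. For $u,v,w\in J$, the grading gives
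$$
\EE\big((u\one)(v\one)(w\one)\big)=2\,\EE\big(((u\circ v)\one)(w\one)\big).
$$
The left side is real and symmetric. So $J$ is a Euclidean Jordan algebra for the covariance form. By \eqref{star} and the Jacobi identity,
\begin{equation}\label{box}
\ad[u^*,v]=2L(u\circ v)-2[L(u),L(v)]\quad\text{on }\fs^+.
\end{equation}
The algebra $\fs^0=[\fs^-,\fs^+]$ acts irreducibly on $\fs^+$, so $J$ is simple. The covariance form $\chi([u^*,v])$ is thus a multiple of $\langle u,v\rangle$.

\smallskip\emph{The first marginal.} By \eqref{box}, the first equation in \eqref{ode} reads $\dot w=P(e+w)u$. Its solution is $e+w=(e-tu)^{-1}$, and $\dot\ell$ is a multiple of $\langle u,e+w\rangle$. There are therefore constants $\alpha^\sharp,\alpha$ such that, for small $u$,
\begin{equation}\label{det}
\EE\,e^{f_u^\sharp}=\det(e-u)^{-\alpha^\sharp},\qquad \EE\,e^{f_u^\flat}=\det(e-u)^{-\alpha}.
\end{equation}
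Both exponents are random variables. Indeed, let $x$ be a standard Gaussian vector whose coordinates span $\fx\cap\fv_i$. By \eqref{nil}, $f_u^\sharp=\frac12x'\Phi(u)x$ for a real symmetric matrix $\Phi(u)$. Also $f_u^\flat=f_u-f_u^\sharp=\langle u,W\rangle$ for a $J$-valued variable $W$.

By \eqref{fact}, $W$ is independent of $x$. By \eqref{det} and Gindikin's theorem, its law is $\mathcal W_{\alpha,e}$.

The first identity in \eqref{det} gives $\tr\Phi(u)^n=2\alpha^\sharp\tr(u^n)$ for $n\geq1$. Use $n=2$, $n=4$ and the polarized form of $n=3$:
$$
\tr\big(\Phi(u)^2-\Phi(u^2)\big)^2=2\alpha^\sharp(1-2+1)\tr(u^4)=0.
$$
So $\Phi$ is a Jordan homomorphism. The projection $\Phi(e)$ has full rank by Step 5, and equals $I$. Thus $S^{(i)}$ is, up to an affine change, the statistic $s(x,W)$ under $\nu_{0,e}$.

\smallskip\emph{The cross-covariance.} The map $\ad N$ preserves $J$ and is symmetric and positive there. It comes from an element of $\fs^0$, so by \eqref{box} it equals $2L(u_0)$ for some $u_0\succ0$. Hence $e^{-N}$ acts on $J\one$ as $P(c)$, where $c=\exp(-u_0)$ satisfies $0\prec c\prec e$.

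On the coordinates of $x$, it acts by a positive definite matrix $\gamma$. Since $\sharp$ respects weights, $\Phi(P(c)u)=\gamma\Phi(u)\gamma$. Taking $u=e$ gives $\gamma=\Phi(c)$.

\smallskip\emph{The second marginal.} The algebra $\fb$ yields the same real space $J$, with a unit $\bar e\in J$. It yields the same $x$, because a self-adjoint $v\in\fv$ is determined by $v\one$. By Step 5, $[\bar e^*,\bar e]=2H$, and $[\bar e^*,u]$ is self-adjoint for $u\in J$. By \eqref{box}, $\bar e^2=e$ and $\bar e$ is central. So $\bar e=\pm e$.

Suppose $\bar e=-e$. The trace coordinate of $T^{(i)}$ is nonnegative, but its conditional mean given $X$ would be $\mathrm{const}-\langle c^2,Q(x)+W\rangle$. This is unbounded below, so $\bar e=e$. The two marginals therefore agree, and the regression matrix is $(\Phi(c),P(c))$.

Now consider the Riccati pair with zero means, $\tau=c^2(e-c^2)^{-1}$ and $\bar\tau=e-c^2$. Put $g=c(e-c^2)^{-1}$. By \eqref{conj}, its marginals are $\nu_{0,g^2}$ and $\nu_{0,e}$, and the regression of the second statistic on the first is $(\Phi(\bar\tau),P(\bar\tau))$. Applying $(\Phi(g),P(g))^{-1}$ to the first statistic gives the marginals and regression found above. By \eqref{mean} and \eqref{joint}, the two pairs have the same law.

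\subsection*{Lines in the support}

Consider any Sinkhorn pair, normalized as in Section~\ref{sec-lie}. Let $D$ be the space of directions of lines in the closed convex hull of the support of $S$. Define $\bar D$ from $T$. The relations $\EE(T\mid X)=\Gamma S$ and $\EE(S\mid Y)=\Gamma T$ give $\Gamma D\subset\bar D$ and $\Gamma\bar D\subset D$. Since $\Gamma\succ0$, it follows that $D=\bar D=\Gamma D$.

The function $b_0(v)+b(v)'s$ is convex in $v$ for every $s$ in the convex hull. For $\zeta\in D$, this forces $\zeta'b(v)$ to be affine, so it equals $\zeta'\Gamma v$. The same holds for $\bar b$. With $\theta=(\nabla\kappa)^{-1}$, formula \eqref{mean} and its dual give
$$
\zeta'\theta(\Gamma^2m)=(\Gamma^2\zeta)'\theta(m).
$$
Take $\zeta$ to be an eigenvector and compare Taylor coefficients. We obtain
\begin{equation}\label{poly}
\zeta'\theta(m)\text{ is a polynomial in $m$ for every }\zeta\in D.
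\end{equation}

\subsection*{Block zero}

By \eqref{modes}, both marginals are products of Gaussian and Poisson laws. The Gaussian directions form $D=\bar D$, and $\Gamma$ preserves $D$ and $D^\perp$. By \eqref{mean} and \eqref{joint}, the pair splits into a Gaussian pair and a pair with Poisson marginals.

For the latter, use coordinates in which $\kappa(u)=\sum\pi_j(e^{u_j}-1)$. By \eqref{mean}, each $e^{b_j(v)}$ is linear in $\bar\varepsilon(v)$. Then \eqref{joint} is \eqref{scal} with $h(t)=t-1$.

\subsection*{Projective blocks}

Let $\fs_i$ be projective, with $\fv_i=0$. In $\mathfrak{sl}_{n+1}$, the element $[[u^*,w],w]$ is a fixed nonzero multiple of $\mathsf B(u^*,w)w$. By Proposition~\ref{struct}(3), it is also one of $\chi([u^*,w])w$. By \eqref{flow}, the variance functions of $S^{(i)}$ and $T^{(i)}$ are thus $-\lambda^{-1}mm'$ plus affine terms, with the same $\lambda$. Casalis' theorem applies.

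In the two families of Section~\ref{quoted} with a nonempty component $Z$, that component spans $D$. Up to a constant, its natural parameter is $m_Z/m_G$ or $\arctan(m_Z/(\alpha+|m_M|))$. Both contradict \eqref{poly}. In suitable coordinates, the remaining families are
$$
\kappa(u)=\lambda\log\pi'\varepsilon(u),\qquad \bar\kappa(v)=\lambda\log\bar\pi'\bar\varepsilon(v).
$$
The vector $\varepsilon(u)/\pi'\varepsilon(u)$ and the mean $\nabla\kappa(u)$ are affine functions of each other. By \eqref{mean}, $\varepsilon(b(v))/\pi'\varepsilon(b(v))$ is therefore linear in $\bar\varepsilon(v)/\bar\pi'\bar\varepsilon(v)$. Moreover $\pi'\varepsilon(u+b)$ is bilinear in $\varepsilon(u)$ and $\varepsilon(b)$. Substituting in \eqref{joint} gives \eqref{scal} with $h=\lambda\log$.\qed

\section{Some technical proofs}\label{app-c}

\subsection*{Proof of Lemma~\ref{global}}

By continuity in $v$, the identity in (b) holds for all small $v$ outside one null set. Choose $p+1$ points outside this set with affinely independent values of $S$. The value of $\log K(e^{v'T})$ at any other such point is an affine interpolation of its values at these points. This proves analyticity.

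Suppose $K(e^{v'T})$ is finite almost everywhere, and enlarge the null set accordingly. Then $t\mapsto\log K(e^{tv'T})(x)$ is analytic near $[0,1)$ and continuous at $1$. So the interpolation identity extends to $t=1$. The same holds for $\bar K$. Each Sinkhorn bridge is a probability measure, which supplies the required finiteness. The conclusion follows by induction.\qed

\subsection*{Proof of Proposition~\ref{curved}}

Write $\Lambda(g)=\log K(e^g)$ and $\bar\Lambda(f)=\log\bar K(e^f)$. Imposing the first marginal of $\Pa_{f_1,g_1}$ on $\Pa_{f,g}$ gives the point
\begin{equation}\label{swap}
\big(f_1+\Lambda(g_1)-\Lambda(g),\ g\big)\in\Ma.
\end{equation}
Differentiate in $(f_1,g_1)$ at $(f,g)$, and do the same for the second marginal. For every tangent vector $(\dot f,\dot g)$, both $(\dot f+d\Lambda\,\dot g,0)$ and $(0,\dot g+d\bar\Lambda\,\dot f)$ are tangent.

Their sum defines an endomorphism of the tangent space. At $0$, a centered element of its kernel satisfies $\EE(\dot f(X)+\dot g(Y))^2=0$, so it vanishes. The endomorphism is thus onto near $0$, and each tangent space is a product.

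The ranks of the two coordinate projections are lower semicontinuous and add up to $\dim\Ma$, so they are locally constant. By the constant rank theorem, $\Ma=\Ma_1\times\Ma_2$ near $0$. Let $E,F$ be the tangent spaces of the factors at $0$.

By \eqref{swap}, $\Lambda(g_1)-\Lambda(g)\in\Ma_1$. Differentiating at $g_1=g$ shows that $d\Lambda$ takes values in $E$. Hence $\Lambda(\Ma_2)\subset E\cap\Ma_1$, and likewise $\bar\Lambda(\Ma_1)\subset F\cap\Ma_2$. The maps $K:F\to E$ and $\bar K:E\to F$ are injective, hence bijective. By the inverse function theorem, $\Ma_1=E$ and $\Ma_2=F$ near $0$. Bases of $E$ and $F$ then form a Sinkhorn pair.\qed

\end{document}
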